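# Optimal Sketches and Limits of Hashing for the Geodesic Distance between Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing methods for nearest subspace search replace each subspace by a short random summary. We ask how many bits such a summary needs in order to tell whether two $d$-dimensional subspaces of $\mathbb R^D$ are at geodesic distance at most $R$ or at least $cR$. For $c>\pi/2$, a constant number is known to suffice. We show that below $\pi/2$ the answer is a staircase, with thresholds $c_1=\pi/2>c_2\approx1.202>c_3>\cdots\to1$. For fixed $c_k<c<c_{k-1}$, the optimal size is $\Theta(R^{4-4/k})$ bits, provided that $R^2$ lies between a large constant and a small multiple of $\min(d,D-d)$. At the worst radius this is $\Theta(d^{2-2/k})$ when $D\ge2d$. The lower bound allows arbitrary encodings, and it holds even if the decoder knows one subspace exactly. In the same range of radii, if $c<\pi/2$ and $R^2\gg\log n$, the standard query bound of every data-independent locality sensitive hashing family on $n$ subspaces is at least $n^{1-o(1)}$.

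## 1. Introduction

How much must we record about a subspace in order to recognize later that another subspace is close to it? The question underlies hashing methods for databases of linear models, which store a few random bits about each model and compare them with the bits of a query.

Wang, Atev, Wright and Lerman [17] obtain such bits by thresholding the angle between a subspace and a random line. For two subspaces of dimension $d$, they prove locality sensitivity in the geodesic distance when the radius $R$ is small and the approximation factor $c$ exceeds $\sqrt d$. We study how far these two restrictions can be lifted together, by any choice of bits.

Part of the answer follows from known tools. Basri, Hassner and Zelnik-Manor [3] represent a subspace by its projection matrix. This embedding into Euclidean space distorts geodesic distances by at most $\pi/2$. Euclidean hashing [6] and sketching [11] therefore handle every radius when $c>\pi/2$, with parameters independent of $d$. Euclidean lower bounds [15] do not explain this constant, since Euclidean space has sketches of constant size for every $c>1$.

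The squared geodesic distance is a sum over the singular values of a difference of projections, so the closest earlier work concerns Schatten norms. For even $p$, Li, Nguyen and Woodruff [12] estimate the Schatten $p$-norm of a $D\times D$ matrix from $O(D^{2-4/p})$ real linear measurements; see also [10]. Li and Woodruff [14] show that this many are necessary. Their bound does not cover nonlinear encodings, such as a decoder's side information combined with an arbitrary hash. For two parties using arbitrary encodings, the lower bounds known to us are less than linear in the dimension. They include $\Omega(\sqrt D/\log D)$ bits for a constant-factor sketch of the nuclear norm [1], and $D^{1-g(\epsilon)}$ bits for a $(1+\epsilon)$-approximation of various spectral sums, where $g(\epsilon)\to0$ as $\epsilon\to0$ [13].

**Contributions.** We determine the optimal sketch size up to a constant factor, for every fixed $1<c<\pi/2$ outside a discrete set of thresholds and for all radii in the range (4) below. The size is governed by the least degree of a polynomial in $\sin^2\theta$ that approximates $\theta^2$ within a factor $c^2$. At the worst radius, with $D\ge 2d$, it jumps from $O(1)$ to $\Theta(d)$ as $c$ crosses $\pi/2$, then to $\Theta(d^{4/3})$, then to $\Theta(d^{3/2})$, and so on. We also show that $\pi/2$ is the threshold for hashing with collision probabilities independent of $d$ and $R$.

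The upper bound is a quantized version of the estimator of [12]. The main contribution is the lower bound. It applies at large radii and does not address data structures that adapt to the database.

**Organization of this paper.** In §2 we define the models, and in §3 we state the results. The sketch is described and analyzed in §4. The lower bounds are proved in §5. After the conclusion in §6, an appendix establishes the properties of the thresholds.

## 2. Problem Formulation and Preliminaries

**The Grassmannian.** Write $\mathrm G(D,d)$ for the set of $d$-dimensional subspaces of $\mathbb R^D$, and $\Pi_L$ for the orthogonal projection onto $L$. If $L,L'$ have principal angles $\theta_1,\dots,\theta_d$, put $s_i=\sin^2\theta_i$. The geodesic metric is given by

$$\mathrm{dist_G}(L,L')^2=\sum_i\theta_i^2=\sum_i f(s_i),\qquad f(s)=\arcsin^2\sqrt s. \tag{1}$$

The nonzero eigenvalues of $M=\Pi_L-\Pi_{L'}$ are the nonzero numbers $\pm\sin\theta_i$. Hence $\|M\|_{\rm op}\le1$, and

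$$\operatorname{tr}M^{2j}=2\sum_i s_i^j,\qquad \frac2\pi\,\mathrm{dist_G}(L,L')\le\frac{\|M\|_F}{\sqrt2}\le\mathrm{dist_G}(L,L'). \tag{2}$$

We call a pair *near* if its distance is at most $R$, and *far* if its distance is at least $cR$. Random maps and sets are assumed jointly measurable. Logarithms are natural. Unless stated otherwise, implicit constants depend only on $c$ and the integer $k$ introduced below.

**Sketching and Hashing.**

**Definition 2.1.** An *$(R,c)$-sketch of size $m$* is a random map $\mathrm G(D,d)\to\{0,1\}^m$ together with a decision rule. The rule sees the images of two subspaces and the random choices. It must accept each near pair with probability at least $2/3$, and each far pair with probability at most $1/3$.

**Definition 2.2.** A random pair $(h,h')$ of maps from $\mathrm G(D,d)$ to a countable set is *$(R,cR,p_1,p_2)$-sensitive* if $\mathbb P[h(L)=h'(L')]$ is at least $p_1$ for each near pair and at most $p_2$ for each far pair.

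The families of [17] have $h=h'$. Our lower bounds use one notion that contains both definitions.

**Definition 2.3.** An *$(a,b)$-test* is a random countable family of pairwise disjoint rectangles $A_v\times B_v\subset\mathrm G(D,d)^2$, such that each subspace lies in at most $2^b$ of the sets $A_v$ and at most $2^a$ of the sets $B_v$. The test accepts the pairs in the union of its rectangles.

A hashing family is a $(0,0)$-test. A one-way protocol with an $m$-bit message is an $(m,0)$-test: $A_v$ consists of the inputs producing message $v$, and $B_v$ of the inputs on which the receiver accepts it. This includes sketches of size $m$.

More generally, the accepting transcripts of an interactive protocol in which the parties send at most $a$ and $b$ bits form an $(a,b)$-test. Indeed, once the coins and one input are fixed, the other party's bits determine the transcript.

## 3. Sketching Linear Subspaces

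The thresholds come from an approximation problem in one variable.

**Definition 3.1.** For $k\ge1$, let $c_k$ be the infimum of the numbers $c\ge 1$ for which some polynomial $q$ of degree at most $k$ satisfies

$$f(s)\le q(s)\le c^2f(s)\qquad(0\le s\le1). \tag{3}$$

**Proposition 3.2.** *The sequence $c_k$ is strictly decreasing, with $c_1=\pi/2$ and $c_2\approx1.202$. Moreover, $c_k=1+\Theta(1/k)$ with absolute constants.*

**Main Properties.**

**Theorem 3.3.** *Let $k\ge1$ and $c>c_k$. For all $D$, $d$ and $R\ge1$, there is an $(R,c)$-sketch of size $O(R^{4-4/k})$.*

**Theorem 3.4.** *Let $k\ge2$ and $1<c<c_{k-1}$. There is $C=C(c,k)$ with the following property. Suppose that*

$$C\le R^2\le\min(d,D-d)/C. \tag{4}$$

*If an $(a,b)$-test accepts near pairs with probability at least $2/3$ and far pairs with probability at most $1/3$, then*

$$(a+1)(b+1)\ge R^{4-4/k}/C.$$

*In particular, sketches and one-way protocols need $\Omega(R^{4-4/k})$ bits, and interactive protocols need $\Omega(R^{2-2/k})$ bits.*

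There are no far pairs when $R>\frac\pi2\sqrt d$. For $D\ge2d$, maximizing over $R\ge1$ therefore gives the following sizes.

| Fixed approximation factor | Optimal sketch size in bits |
|---|---|
| $c>\pi/2$ | $O(1)$ |
| $c_2<c<\pi/2$ | $\Theta(d)$ |
| $c_3<c<c_2$ | $\Theta(d^{4/3})$ |
| $c_k<c<c_{k-1}$ | $\Theta(d^{2-2/k})$ |

By Proposition 3.2, the exponent at $c=1+\epsilon$ is $2-\Theta(\epsilon)$ for small $\epsilon$.

**Algorithmic Implications.** A sensitive family gives a search algorithm for $n$ subspaces that uses $O(n^\rho/p_1)$ hash tables, where $\rho=\log p_1/\log p_2$ [17, Theorem 2.3]. We bound this quantity for every family.

**Theorem 3.5.** *Let $k\ge2$ and $1<c<c_{k-1}$, and assume (4) with $C=C(c,k)$ sufficiently large. Every $(R,cR,p_1,p_2)$-sensitive family with $0<p_2<p_1<1$ satisfies*

$$\frac{n^\rho}{p_1}\ge\frac14\,n^{1-C(\log n/R^2)^{k-1}}\qquad\text{for all }n\ge2.$$

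Take $k=2$ and let $R$, $d$ and $D$ grow. It follows that for $c<\pi/2$, no constants $p_1>p_2$ work for all dimensions and radii. For $c>\pi/2$ such constants exist, by (2) and [6].

The proof uses little about $f$, and it also applies to Schatten norms.

**Corollary 3.6.** *Fix $1\le p<\infty$, $c>1$ and $k\ge2$ with $p\notin\{2,4,\dots,2k-2\}$. Suppose that two parties each hold a $D\times D$ orthogonal projection. A one-way protocol that approximates the Schatten $p$-norm of the difference within a factor $c$, with probability $2/3$, needs $\Omega_{p,c,k}(D^{2-2/k})$ bits.*

This gives $\Omega(D^{2-4/p})$ bits for even $p\ge4$. For $p$ not an even integer, including the nuclear norm, it gives $\Omega(D^{2-\epsilon})$ bits for every fixed $\epsilon>0$.

## 4. Algorithm: A Quantized Cycle Sketch

Fix $c'<c$ and a polynomial $q$ of degree at most $k$ with $f\le q\le c'^2f$. Since $q(0)=0$, we may write $q(s)=\sum_{j=1}^kq_js^j$. By (2), the quantity $\frac12\sum_jq_j\operatorname{tr}M^{2j}$ is at most $c'^2R^2$ on near pairs and at least $c^2R^2$ on far pairs.

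We estimate these traces from numbers $g^T\Pi_Lg'$ with Gaussian vectors $g,g'$. By polarization, each such number is determined by the angles between $L$ and the lines through $g\pm g'$. The measurements are thus of the same kind as in [17], with correlated lines.

We also use the standard Euclidean sketch [11]. With $O(1)$ bits and error at most $1/20$, it separates $\|M\|_F\le\sqrt2R$ from $\|M\|_F\ge2R$.

Set $w=\lceil C_0R^{2-2/k}\rceil$, where $C_0$ is a large constant, and $w'=k(k+1)w^2$.

> **Algorithm 1: Encoding**
>
> **Input:** A subspace $L$ and the following independent shared random objects: for $1\le j\le k$ and $l\in\mathbb Z_{2j}$, a standard Gaussian matrix $G_{j,l}\in\mathbb R^{D\times w}$ and a uniform matrix $\Xi_{j,l}\in[0,1]^{w\times w}$; and a uniform vector $\omega\in[0,1]^{w'}$.
>
> **Steps:**
> - Let $v(L)\in\mathbb Z^{w'}$ list the entries of all matrices $\lfloor R^{-1}G_{j,l}^T\Pi_LG_{j,l+1}+\Xi_{j,l}\rfloor$.
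> - Let the fingerprint of $L$ be $\langle v(L),\omega\rangle\bmod1$, truncated to $62w'+10$ binary digits.
>
> **Return** the fingerprint and the Euclidean sketch of $\Pi_L$.

> **Algorithm 2: Comparison**
>
> **Input:** The encodings of $L$ and $L'$, and the shared random objects.
>
> **Steps:**
> - Reject if the Euclidean sketch reports a large distance.
> - Find $v\in\mathbb Z^{w'}$ with $\|v\|_1\le60w'$ such that $\langle v,\omega\rangle$ is within $2^{-62w'-10}$ of the difference of fingerprints, modulo 1. Reject unless there is exactly one such $v$.
> - Split $Rv$ into $w\times w$ matrices $Y_{j,l}$, and put $T_j=w^{-2j}\operatorname{tr}(Y_{j,1}\cdots Y_{j,2j})$.
>
> **Accept** if $\sum_jq_jT_j<(c'^2+c^2)R^2$.

We count only bits; the search for $v$ is not claimed to be efficient.

**Proof of Theorem 3.3.** The size is $O(w^2)=O(R^{4-4/k})$. The Euclidean sketch handles pairs with $\|M\|_F\ge2R$, and it rejects a near pair with probability at most $1/20$. So assume $\|M\|_F\le2R$.

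*Recovering the difference.* Each entry of $v(L)-v(L')$ has expected absolute value at most 3. Its $\ell_1$ norm is therefore at most $60w'$ with probability at least $19/20$.

There are at most $2^{62w'}$ integer vectors in this ball. For each wrong candidate, the inner product of its error with $\omega$ is uniform modulo 1. Hence some wrong candidate passes with probability at most $2^{-8}$.

It remains to analyze $T_j$ computed from the true difference. Dropping the index $j$, we have

$$Y_l=G_l^TMG_{l+1}+\mathcal E_l.$$

Given the Gaussian matrices, the entries of the $\mathcal E_l$ are independent, centered, and at most $R$ in absolute value. Put $\lambda=8R^2/w$. We claim that

$$\mathbb E\,(T_j-\operatorname{tr}M^{2j})^2\le(1+2\lambda)^{2j}-1. \tag{5}$$

Let $S_l=G_lG_l^T/w$. For a fixed matrix $A$, the variance formula for Gaussian quadratic forms gives $\mathbb E[\operatorname{tr}((S_l-I)A)]^2\le2\|A\|_F^2/w$. Applying this to each entry of $A(S_l-I)M$, and using $\|M\|_{\rm op}\le1$, gives

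$$\mathbb E\|AS_lM\|_F^2\le(1+\lambda)\|A\|_F^2. \tag{6}$$

Expand $T_j$ according to the set $\mathcal J$ of factors in which $\mathcal E_l$ is chosen. Terms with different $\mathcal J$ are orthogonal, and those with $\mathcal J\ne\emptyset$ are centered.

*The term without rounding errors.* This term is $\operatorname{tr}(S_1M\cdots S_{2j}M)$. Its deviation from $\operatorname{tr}M^{2j}$ is the sum over $l$ of the martingale differences

$$\operatorname{tr}\big(S_1M\cdots S_{l-1}M\,(S_l-I)\,M^{2j-l+1}\big).$$

By the variance formula and (6), the $l$-th difference has second moment at most $\lambda(1+\lambda)^{l-1}$. These bounds sum to $(1+\lambda)^{2j}-1$.

*The other terms.* For $\mathcal J\neq\emptyset$, the error matrices cut the cycle into $|\mathcal J|$ products $Q_i$ of lengths $r_i\ge0$, where $\sum_i(r_i+1)=2j$. Given the Gaussian matrices, the second moment of the term is at most $w^{-4j}R^{2|\mathcal J|}\prod_i\|Q_i\|_F^2$.

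The $Q_i$ involve disjoint sets of Gaussian matrices, so they are independent. If $r_i=0$, then $\|Q_i\|_F^2=w$. Otherwise, (6) gives $\mathbb E\|Q_i\|_F^2\le4R^2w^{2r_i}(1+\lambda)^{r_i-1}$. In both cases,

$$\mathbb E\|Q_i\|_F^2\le w^{2r_i+1}(1+\lambda)^{r_i}.$$

The term thus has second moment at most $\lambda^{|\mathcal J|}(1+\lambda)^{2j-|\mathcal J|}$. Summing all the contributions proves (5).

Since $R\ge1$, the right side of (5) is at most $((1+16/C_0)^{2k}-1)R^4$. For large $C_0$, Chebyshev's inequality shows that the final comparison is wrong with probability at most $1/20$. The total error is below $1/3$. ∎

## 5. Proofs of the Lower Bounds

We smooth a test and regard its acceptance probability as a function of the principal angles. Two facts about this function drive the proof. First, the rectangle structure bounds its derivatives of order $k$ in each input. Second, each of a large number of these derivatives equals the same *first* derivative, in a direction that preserves $k-1$ power sums. The function therefore changes slowly as long as those power sums are fixed.

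The first fact is a continuous analogue of the use of level-$k$ inequalities in [8, 9, 16], and we prove it by Bakry–Émery interpolation [2]. The second is related to the Daleckii–Krein formulas for derivatives of matrix functions [5].

### 5.1. Unitary Graphs and Smoothing

Suppose $2\nu\le\min(d,D-d)$. For a unitary matrix $U\in\mathrm U(\nu)$, take its graph $\{(x,Ux)\}\subset\mathbb C^{2\nu}=\mathbb R^{4\nu}$ and add a fixed $(d-2\nu)$-dimensional subspace orthogonal to $\mathbb R^{4\nu}$. This defines $L_U\in\mathrm G(D,d)$.

The cosines of the principal angles between two graphs are the singular values of $(I+U^{-1}V)/2$. Thus each eigenvalue $e^{\mathrm i\phi}$ of $U^{-1}V$, with $|\phi|\le\pi$, contributes the real principal angle $|\phi|/2$ twice. In particular,

$$\mathrm{dist_G}(L_U,L_V)\le2\|U-V\|_F. \tag{7}$$

For anti-Hermitian $X$, let $\partial_XF(U)=\frac{d}{du}F(Ue^{uX})|_{u=0}$, and extend this complex linearly to all matrices $X$. Fix a Frobenius-orthonormal basis $(X_i)$ of the anti-Hermitian matrices. Write $\nabla^kF$ for the array of derivatives $\partial_{X_{i_1}}\cdots\partial_{X_{i_k}}F$, and $|\nabla^kF|$ for its Euclidean norm. This norm is unchanged if the $X_i$ are replaced by the matrix units $E_{ij}$, because both are complex orthonormal bases of $\mathbb C^{\nu\times\nu}$.

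Let $P_t=\exp(t\sum_i\partial_{X_i}^2)$ be the heat semigroup. We use the following standard facts.

- We have $P_tF(U)=\mathbb EF(UZ_t)$, where $Z_t$ has a smooth positive density. The operator $P_t$ commutes with left and right translations and with every $\partial_X$.
- Since $\sum_iX_i^2=-\nu I$, we have $\mathbb EZ_t=e^{-\nu t}I$. Hence $\mathbb E\|Z_t-I\|_F^2\le2\nu^2t$.
- The group has nonnegative Ricci curvature. Hence every 1-Lipschitz $F$ satisfies $\mathbb P[F(Z_t)>\mathbb EF(Z_t)+u]\le e^{-u^2/(4t)}$ for $u\ge0$ [2, Ch. 5].

**Lemma 5.1.** *Let $A\subset\mathrm U(\nu)$ be measurable and put $\alpha=P_{kt}\mathbf 1_A$. For $0<\epsilon\le1/2$, we have pointwise*

$$|\nabla^k\alpha|\le(\epsilon t)^{-k/2}\alpha^{1-\epsilon}.$$

*Proof.* Let $p=1/(1-\epsilon)$, so that $p\le2$ and $p-1\ge\epsilon$. Let $F$ be a smooth function with values in a Euclidean space. For $\iota>0$ and $0\le u\le t$, put $F_u=P_{t-u}F$ and $\varrho_u=(|F_u|^2+\iota)^{1/2}$.

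The Hessian of $x\mapsto(|x|^2+\iota)^{p/2}$ is at least $p(p-1)(|x|^2+\iota)^{p/2-1}I$. By the chain rule,

$$\frac d{du}P_u(\varrho_u^p)\ge\epsilon\,P_u\big(\varrho_u^{p-2}|\nabla F_u|^2\big).$$

In particular, $P_u(\varrho_u^p)\le Q:=P_t(\varrho_t^p)$. The Cauchy–Schwarz and Jensen inequalities give

$$|\nabla P_tF|^2=|P_u\nabla F_u|^2\le P_u\big(\varrho_u^{p-2}|\nabla F_u|^2\big)\,Q^{2/p-1}.$$

Integrating over $u$ yields $\epsilon t|\nabla P_tF|^2\le Q^{2/p}$. Letting $\iota\to0$, we get

$$|\nabla P_tF|^p\le(\epsilon t)^{-p/2}P_t|F|^p.$$

Apply this $k$ times, using $\nabla^jP_{jt}F=\nabla P_t(\nabla^{j-1}P_{(j-1)t}F)$. We obtain $|\nabla^kP_{kt}F|^p\le(\epsilon t)^{-kp/2}P_{kt}|F|^p$. Since the heat kernel is smooth, approximation in $L^2$ extends this to $F=\mathbf 1_A$. ∎

Now fix an $(a,b)$-test. On input $(U,V)$, run it on $(L_{O_1UO_2},L_{O_1VO_2})$, where $O_1,O_2$ are independent Haar unitaries included in its randomness. This preserves distances. We keep the notation $A_v\times B_v$ for the resulting rectangles in $\mathrm U(\nu)^2$.

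Put $\alpha_v=P_{kt}\mathbf 1_{A_v}$ and $\beta_v=P_{kt}\mathbf 1_{B_v}$. After independent heat noise is applied to both inputs, the acceptance probability is

$$\mathbb E\sum_v\alpha_v(U)\beta_v(V)=H(U^{-1}V). \tag{8}$$

By the averaging over $O_1,O_2$, the function $H$ is well defined and invariant under conjugation. It is smooth, and (8) may be differentiated term by term because the rectangles are disjoint and the kernel is smooth. In our applications $H$ is not identically zero, so it is positive everywhere. Define

$$\Gamma(W)=\mathbb E\sum_v|\nabla^k\alpha_v(I)|\,|\nabla^k\beta_v(W)|,\qquad\Lambda(W)=2+\log\frac1{H(W)}.$$

**Lemma 5.2.** *We have $\Gamma\le30\,t^{-k}H\,\big((a+\Lambda)(b+\Lambda)\big)^{k/2}$.*

*Proof.* Take $\epsilon=1/(a+\Lambda)$ and $\epsilon'=1/(b+\Lambda)$. Definition 2.3 gives $\sum_v\alpha_v\le2^b$ and $\sum_v\beta_v\le2^a$. By Hölder's inequality,

$$\mathbb E\sum_v\alpha_v^{1-\epsilon}\beta_v^{1-\epsilon'}=\mathbb E\sum_v(\alpha_v\beta_v)^{1-\epsilon-\epsilon'}\beta_v^{\epsilon}\alpha_v^{\epsilon'}\le H^{1-\epsilon-\epsilon'}2^{a\epsilon+b\epsilon'}\le4e^2H.$$

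Now apply Lemma 5.1 to both factors in $\Gamma$. ∎

### 5.2. Derivatives along Cycles

Let $\nu=2r$. For $s\in(0,1)^r$, write $s_i=\sin^2\theta_i$ with $0<\theta_i<\pi/2$. Let $W(s)$ be the diagonal matrix with entries $e^{\pm2\mathrm i\theta_i}$. Then

$$\mathrm{dist_G}(L_I,L_{W(s)})^2=4\sum_if(s_i). \tag{9}$$

The function $\Phi(s)=H(W(s))$ is smooth and symmetric. If $\xi$ occurs among the coordinates of $s$, write $\Phi_\xi$ for $\partial\Phi/\partial s_i$ at any index with $s_i=\xi$. By symmetry, the choice of index does not matter.

**Lemma 5.3.** *Suppose that each of the distinct numbers $\xi_1,\dots,\xi_k$ occurs at least $\mu$ times in $s$. Then*

$$\left|\sum_{l=1}^k\frac{\Phi_{\xi_l}}{\prod_{j\ne l}(\xi_l-\xi_j)}\right|\le4^k\mu^{-2k}\,\Gamma(W(s)).$$

*Proof.* Denote the sum by $\mathcal D$ and put $W=W(s)$. Let $\zeta_l,\bar\zeta_l$ be the eigenvalues corresponding to $\xi_l$. Choose diagonal positions $i_l$ and $j_l$ holding $\zeta_l$ and $\bar\zeta_l$, respectively. These $2k$ positions are distinct, and there are at least $\mu^{2k}$ choices. With indices modulo $k$, set

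$$N_l=E_{i_lj_l},\qquad N_l'=E_{j_li_{l+1}}.$$

Apply $\partial_{N_1}\cdots\partial_{N_k}$ in $U$ and $\partial_{N_1'}\cdots\partial_{N_k'}$ in $V$ to $H(U^{-1}V)$, at $(U,V)=(I,W)$. We claim that the result is

$$4^{-k}\,\bar\zeta_1\cdots\bar\zeta_k\,\mathcal D. \tag{10}$$

Finite linear combinations of characters are dense, in the $C^{2k}$ norm, among smooth conjugation-invariant functions. To prove the claim we may therefore assume that $H$ is a symmetric Laurent polynomial in the eigenvalues. Then $H$ is holomorphic on $\mathrm{GL}_\nu(\mathbb C)$ and $\Phi$ is a polynomial.

All products $N_lN_j$ and $N_l'N_j'$ vanish. The derivative in question is thus the coefficient of $\prod_l\sigma_l\tau_l$ in

$$H\Big(\big(I+\textstyle\sum_l\sigma_lN_l\big)^{-1}\,W\,\big(I+\sum_l\tau_lN_l'\big)\Big).$$

Since $I+\sum_l\sigma_lN_l$ has determinant 1, the characteristic polynomial of the argument is

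$$\det\Big(zI-W+z\textstyle\sum_l\sigma_lN_l-W\sum_l\tau_lN_l'\Big).$$

Only the block on the $2k$ chosen positions is perturbed. Its off-diagonal entries form the single cycle $i_1\to j_1\to i_2\to\cdots\to j_k\to i_1$. The determinant of this block is therefore

$$\prod_l(z-\zeta_l)(z-\bar\zeta_l)-(-z)^k\prod_l\sigma_l\tau_l\bar\zeta_l.$$

Substitute $z+z^{-1}=2-4x$. Since $\zeta_l+\bar\zeta_l=2-4\xi_l$, this becomes

$$(-4z)^k\Big(\prod_l(x-\xi_l)-\kappa\Big),\qquad\kappa=4^{-k}\prod_l\sigma_l\tau_l\bar\zeta_l.$$

So the perturbation moves one copy of each $\xi_l$ to

$$\xi_l+\frac{\kappa}{\prod_{j\ne l}(\xi_l-\xi_j)}+O(\kappa^2),$$

and leaves the other coordinates fixed. The value of $H$ is $\Phi(s)+\kappa\mathcal D+O(\kappa^2)$, which proves (10).

By (8), every choice of positions now gives

$$4^{-k}|\mathcal D|\le\mathbb E\sum_v|\partial_{N_1}\cdots\partial_{N_k}\alpha_v(I)|\;|\partial_{N_1'}\cdots\partial_{N_k'}\beta_v(W)|.$$

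Sum over the choices. The tuple $(N_l)$ determines the choice, and so does the tuple $(N_l')$. Hence no entry of either derivative array is used twice. By Cauchy–Schwarz, the right sides sum to at most $\Gamma(W)$. ∎

### 5.3. A Path from Near to Far

Assume $k\ge2$ and $1<c<c_{k-1}$.

**Step 1: Matching power sums.** No polynomial of degree at most $k-1$ satisfies (3). By continuity, none satisfies it at all rational points of $(0,1)$. The constraints at any $k$ points define a compact set of polynomials, so finitely many rational points already give an infeasible system.

Farkas' lemma provides nonnegative weights $\omega_0,\omega_1$ on these points such that

$$\sum_x\omega_0(x)x^j=\sum_x\omega_1(x)x^j\quad(0\le j<k),\qquad\sum_x\omega_1(x)f(x)>c^2\sum_x\omega_0(x)f(x).$$

The equalities and sign conditions define a rational polyhedral cone. We may therefore take the weights rational, and then integral. Listing the points with these multiplicities gives $x^0,x^1\in(0,1)^N$ with equal power sums of orders $1,\dots,k-1$ and

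$$\sum_if(x_i^1)>c^2\sum_if(x_i^0). \tag{11}$$

**Step 2: Keeping the power sums fixed.** Let $x(u)=(1-u)x^0+ux^1$ for $0\le u\le1$. Its power sums vary, so we compensate with $k-1$ extra values.

The map $y\mapsto(\sum_ly_l^j)_{j=1}^{k-1}$ has an invertible Jacobian at $y^0=(1/k,\dots,(k-1)/k)$. For a sufficiently large integer $B$, the inverse function theorem gives a smooth curve $y(u)\in(0,1)^{k-1}$ with distinct coordinates such that $y(0)=y(1)=y^0$ and

$$\sum_ix_i(u)^j+B\sum_ly_l(u)^j\quad\text{is constant in }u,\qquad1\le j<k. \tag{12}$$

For positive integers $J$ and $\mu$, form $s$ from $J$ *batches*, each consisting of $\mu$ copies of $x^0$, together with $B\mu$ copies of $y^0$. Thus $\nu=2\mu(JN+B(k-1))$.

Move the batches to $x^1$ one at a time along $x(u)$. During each move, the copies of $y^0$ follow the loop $y(u)$. This defines a path with $J$ stages. By (9), the distances at its two ends are $\gamma_0\sqrt\mu$ and $\gamma_1\sqrt\mu$, where

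$$\gamma_j^2=4J\sum_if(x_i^j)+4B\sum_lf(y^0_l),\qquad j=0,1.$$

By (11), we can fix $J$ so that $\gamma_1>c\gamma_0$.

**Step 3: Choosing the scale and the noise.** Fix $\eta>0$ with $\gamma_1-2\eta>c(\gamma_0+2\eta)$. The numbers $N,B,J,\eta$ depend only on $c$ and $k$. Set

$$\mu=\left\lfloor\frac{R^2}{(\gamma_0+2\eta)^2}\right\rfloor,\qquad t=\frac{\eta^2\mu}{32k\nu^2}.$$

Then $\mu$, $\nu$ and $1/t$ are all $\Theta(R^2)$, and (4) ensures $2\nu\le\min(d,D-d)$.

We have $\mathbb E\|Z_{kt}-I\|_F\le\eta\sqrt\mu/4$. By concentration, $\|Z_{kt}-I\|_F$ exceeds $\eta\sqrt\mu/2$ with probability at most $e^{-\nu^2/2}$. By (7), the noise moves each of the two subspaces by at most $\eta\sqrt\mu$, except with probability at most $\delta=2e^{-\nu^2/2}$.

For large $R$ we have $\delta\le e^{-R^2}$ and $(\gamma_1-2\eta)\sqrt\mu\ge cR$. By the triangle inequality, the noisy pair is near at the start of the path and far at its end, each with probability at least $1-\delta$.

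**Step 4: Differentiating along the path.** At any point of a stage, let $g$ be the polynomial of degree at most $k-2$ with $g(y_l)=\Phi_{y_l}$ for all $l$. Differentiating (12) gives

$$\sum_i\dot x_i\,g(x_i)+B\sum_l\dot y_l\,g(y_l)=0.$$

Consequently,

$$\frac{d\Phi}{du}=\mu\sum_i\dot x_i\Phi_{x_i}+B\mu\sum_l\dot y_l\Phi_{y_l}=\mu\sum_i\dot x_i\big(\Phi_{x_i}-g(x_i)\big).$$

If $x_i$ equals some $y_l$, then $\Phi_{x_i}-g(x_i)=0$. Otherwise, Lagrange interpolation shows that this difference is $\prod_l(x_i-y_l)$ times the sum in Lemma 5.3, taken at the nodes $x_i,y_1,\dots,y_{k-1}$. The product and $\dot x_i$ are at most 1 in absolute value, so

$$|d\Phi/du|\le4^kN\mu^{1-2k}\,\Gamma.$$

Lemma 5.2 and $1/t=O(\mu)$ now yield

$$\left|\frac{d\Phi}{du}\right|\le C_1\,\mu^{1-k}\,\Phi\,\big((a+\Lambda)(b+\Lambda)\big)^{k/2},\qquad\Lambda=2+\log\frac1\Phi, \tag{13}$$

where $C_1$ depends only on $c$ and $k$.

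### 5.4. Completing the Proofs

**Proof of Theorem 3.4.** By Step 3, $\Phi$ falls by at least $1/3-2\delta\ge1/4$ along the path. We have $(a+\Lambda)(b+\Lambda)\le(a+1)(b+1)\Lambda^2$, and $\Phi\Lambda^k$ is bounded for $0<\Phi\le1$. Integrating (13) over the $J$ stages gives

$$\big((a+1)(b+1)\big)^{k/2}=\Omega(\mu^{k-1}).$$

Since $\mu=\Theta(R^2)$, the theorem follows. ∎

**Proof of Theorem 3.5.** If $\log n\ge R^2$, the claim is trivial for $C\ge1$. Otherwise $\delta\le1/n\le1/2$.

Concatenate $\lceil\log n/\log(1/p_2)\rceil$ independent members of the family. The resulting $(0,0)$-test accepts near pairs with probability at least $p_1n^{-\rho}$ and far pairs with probability at most $1/n$. Thus $\Phi\ge p_1n^{-\rho}/2$ at the start of the path, and $\Phi\le2/n$ at its end.

Follow the path until the first time that $\Phi\le2/n$. Before that time $\Lambda\le4\log n$, so (13) gives $|d\log\Phi/du|=O(R^{2-2k}\log^kn)$. Hence

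$$\frac{p_1n^{-\rho}}2\le\frac2n\exp\big(CR^{2-2k}\log^kn\big),$$

which rearranges to the claim. ∎

**Proof of Corollary 3.6.** By its order of vanishing at zero, no polynomial of degree at most $k-1$ lies between $s^{p/2}$ and a constant multiple of $s^{p/2}$. Steps 1 and 2 therefore apply with $s^{p/2}$ in place of $f$ and with an arbitrarily large constant in place of $c^2$. They give a path whose endpoints have Schatten distances $\gamma_0\mu^{1/p}$ and $\gamma_1\mu^{1/p}$, with new constants satisfying $\gamma_1>2c^2\gamma_0$.

Take $d=\lfloor D/2\rfloor$ and the largest $\mu$ with $2\nu\le d$, so that $\mu=\Theta(D)$. Define $t$ from $\eta$ as in Step 3. Except with probability $\delta$, the noise changes each projection by a matrix of rank $O(\mu)$, operator norm at most 1, and Frobenius norm $O(\eta\sqrt\mu)$. Such a matrix has Schatten $p$-norm $O(\eta^{\min(1,2/p)}\mu^{1/p})$.

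For a small constant $\eta$, thresholding the protocol's output thus gives an $(m,0)$-test for which $\Phi$ falls by at least $1/4$. Integrating (13) as before gives $m=\Omega(\mu^{2-2/k})$. ∎

## 6. Conclusion

The factor $\pi/2$ lost by passing to projection matrices cannot be improved by any sketch of constant size that works at all radii and dimensions. Below it, the optimal size at large radii is set by the number of power sums needed to approximate the distance.

Three questions remain open. At $c=c_k$ exactly, our bounds only place the size between those of the two adjacent steps. The interactive bound in Theorem 3.4 is not shown to be tight. Finally, we have not tracked how the constants depend on $c$, so the case where $c\to1$ as $d$ grows is not determined.

## 7. Appendix

**Proof of Proposition 3.2.** The function

$$\psi(s)=\frac{f(s)}s=\sum_{j\ge1}\frac{2^{2j-1}}{j^2\binom{2j}j}\,s^{j-1}$$

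has positive Taylor coefficients, with $\psi(0)=1$ and $\psi(1)=\pi^2/4$. Condition (3) says that $q(s)=sg(s)$, where $\deg g<k$ and $\psi\le g\le c^2\psi$.

For constant $g$ this gives $c_1=\pi/2$. Since $\psi$ is convex, its smallest affine majorant on $[0,1]$ is its chord. Therefore

$$c_2^2=\max_{0\le s\le1}\frac{1+(\pi^2/4-1)s}{\psi(s)}\approx1.445.$$

In general, let $\varepsilon_k=\min_{\deg g<k}\|1-g/\psi\|_\infty>0$. Rescaling $g$ shows that $c_k^2=(1+\varepsilon_k)/(1-\varepsilon_k)$.

Suppose that $\varepsilon_{k+1}=\varepsilon_k$. Then an optimal $g$ of degree less than $k$ is also optimal among polynomials of degree at most $k$. By the alternation theorem [7], $\psi-g$ has at least $k+1$ zeros in $(0,1)$. Rolle's theorem then gives a zero of $\psi^{(k)}$ in $(0,1)$, which is impossible. Thus $c_{k+1}<c_k$.

Finally, substitute $s=1-x^2$. The function $\psi(1-x^2)+\pi|x|$ is $C^2$ on $[-1,1]$, so its best approximation error in degree $2k-2$ is $O(k^{-2})$ by Jackson's theorem [7]. The corresponding error for $|x|$ is $\Theta(1/k)$ by Bernstein's theorem [4]. Best approximations to even functions are even, so they are polynomials in $s$ of degree less than $k$. Since $1\le\psi\le\pi^2/4$, absolute and relative errors are comparable, and $\varepsilon_k=\Theta(1/k)$. ∎
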